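# The Worst-Case Support Size of Sparse Passive-Aggressive Learning on Separable Data

Claude

*Autonomous unpublished manuscript*

Sparse Passive-Aggressive (SPA) learning keeps an example as a support vector with probability proportional to its capped hinge loss. Its published analysis bounds the expected number of support vectors by a budget $B$ that ignores the data. In this article, we determine how far this bound can be lowered when a normalized kernel separates the data with margin $1/U$, a case in which the Perceptron stores at most $U^2$ examples. We construct i.i.d. streams on which each update sets off a cascade of smaller ones, and we prove that no i.i.d. stream is much worse. For the standard parameter choice and a fixed non-integer $U^2>1$, the worst-case expected support size is $\Theta((\ln B)^{\lfloor U^2\rfloor})$. The Perceptron bound thus reappears as an exponent. When $U$ varies with $B$, the worst case is $B^{o(1)}$ if and only if $U^2=o(\ln B)$. For $\ln B\ll U^2\le B$ it is $UB^{1/2-o(1)}$, close to the value $\Theta(U\sqrt B)$ for arbitrary separable sequences. The hard distributions are high-dimensional and depend on the horizon.

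**Additional Key Words and Phrases:** Online learning, kernel methods, loss-proportional sampling, lower bounds

## 1 INTRODUCTION

The time and memory used by an online kernel classifier grow with its number of support vectors (SVs). Budget algorithms control this number by discarding old SVs [2, 4], but discarded SVs return when the iterates are averaged. Lu, Sahoo, Zhao, and Hoi [10] proposed SPA to avoid this problem. SPA never discards an SV. It accepts an example of hinge loss $\ell$ with probability $\min\{\alpha,\ell\}/\beta$ and then makes a Passive-Aggressive (PA) update with aggressiveness $\eta$. After $T$ rounds it holds at most $B=\alpha T/\beta$ SVs in expectation [10, Theorem 5.2].

This guarantee leaves two questions open. First, its proof uses only the cap $\alpha/\beta$, so it does not show what is gained by sampling in proportion to the loss. The bound is attained on mutually orthogonal examples, but the purpose of the rule is to save SVs on easy data. Second, it does not show whether the rule can be wasteful. The basic test case for both questions is an i.i.d. stream that is separable with margin $1/U$.

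In this article, we answer both questions for single-kernel SPA. Let $S(U,B)$ be the supremum of the expected support size over all such streams and all normalized kernels. Our results cover all parameters allowed in the theorems of [10]. Their constants depend on $\lambda=\min\{\alpha,\eta\beta/\alpha\}$, which equals 1 for the standard choice $\alpha=1$, $\eta=1/\beta$. For fixed $\lambda$ and $B\to\infty$, we prove the following.

| Margin regime | Worst-case support size on i.i.d. separable data |
|---|---|
| $U^2>1$ fixed and not an integer | $S=\Theta\big((\ln B)^{\lfloor U^2\rfloor}\big)$ |
| $1\ll U^2\ll\ln B$ | $S=(\ln B/U^2)^{(1+o(1))U^2}$ |
| $U^2=\Theta(\ln B)$ | $S=B^{\Theta(1)}$ |
| $\ln B\ll U^2\le B$ | $S=UB^{1/2-o(1)}$ |

In particular, there are i.i.d. streams on which the Perceptron stores $O(\ln B)$ examples while SPA stores $\Omega(B^{0.49})$ in expectation. All the lower bounds in the table come from one construction. The upper bounds for the first two rows come from arranging the SVs in a forest of depth about $U^2$ and bounding its branching.

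Section 2 discusses earlier work. Section 3 sets up the problem and presents the construction, and Section 4 presents the decomposition of the support set. Section 5 proves the bounds, and Section 6 concludes.

## 2 RELATED WORK

Three lines of research bear on our question: online learning, bounded kernel methods, and loss-based sampling.

### 2.1 Online Learning

Novikoff [11] bounded the number of Perceptron updates by $U^2$. We reuse his argument in Propositions 1 and 3. The PA algorithms of Crammer et al. [3] have bounded cumulative loss on separable data. This does not bound their number of updates, because PA steps can be arbitrarily small. The AVP algorithm of Liao et al. [9] skips examples whose hinge loss is below a threshold, an idea we return to in Section 5.

### 2.2 Bounded Kernel Methods

The Randomized Budget Perceptron [2], the Forgetron [4], and Ahpatron [9] enforce a budget by removal. Li and Liao [8] give upper and lower regret bounds under a memory constraint. In these works the support size is an input, whereas we study it as an outcome.

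The closest predecessor of SPA is the algorithm of Zhang et al. [15], which samples according to the derivative of a smooth loss and has a near-optimal sparsity guarantee. Its accepted examples receive steps of a fixed size. In SPA, the step also shrinks with the loss, and our construction exploits this.

### 2.3 Loss-Based Sampling

Steinerberger [14] studies projection methods that select an equation according to a power of its residual. Haimovich et al. [5] analyze loss-based sampling for stochastic gradient descent and obtain square-root upper bounds on the number of sampled points for separable data. The upper bound in our Theorem 5.1 is of the same kind and serves as a baseline. Recent analyses of random projections [1, 12] bound the final residual rather than the number of updates. We know of no earlier bounds for SPA of the form shown in the table.

The dynamics of our construction resemble a divisible sandpile [7] with dissipation. Our upper bound uses polynomially weighted averages, familiar from [13], and a summation in the style of Hardy's inequality [6].

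## 3 A CASCADE CONSTRUCTION FOR SPA

In this section, we recall the algorithm and then define the hard distributions.

### 3.1 Problem Setting and Preliminaries

Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)=1$. We identify an example $(\mathbf x,y)$ with the unit vector $z=y\kappa(\mathbf x,\cdot)$. A sequence or distribution is *$U$-separable* if some $f_*$ with $\|f_*\|\le U$ satisfies $\langle f_*,z\rangle\ge1$ for all its examples.

Fix $0<\alpha\le1$, $\beta\ge\alpha$, and $\eta>0$. Define

$$\rho(\ell)=\frac{\min\{\alpha,\ell\}}{\beta},\qquad \tau(\ell)=\min\Big\{\frac{\eta}{\rho(\ell)},\ell\Big\},\qquad \tau(0)=0 .$$

SPA starts from $f_1=0$. Write $\ell_t(z)=[1-\langle f_t,z\rangle]_+$. In round $t$, SPA draws $Z_t\in\{0,1\}$ with mean $\rho(\ell_t(z_t))$ and sets

$$\tau_t=Z_t\,\tau(\ell_t(z_t)),\qquad f_{t+1}=f_t+\tau_tz_t .$$

Its support size is $N=\sum_{t=1}^TZ_t$. Let $\mathcal F_t$ denote the history through round $t$, and put

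$$p=\alpha/\beta,\qquad B=pT,\qquad \lambda=\min\{\alpha,\eta/p\}\le1 .$$

The definitions give

$$\min\{\lambda,\ell\}\le\tau(\ell)\le\ell,\qquad p\min\{1,\ell\}\le\rho(\ell)\le p, \tag{1}$$

$$\tau(\ell)=\ell\quad\text{and}\quad\rho(\ell)=\ell/\beta\qquad\text{for }\ell\le\lambda . \tag{2}$$

We assume $U\ge1$ and $B\ge2$ throughout. We write $S(U,B)$ for the supremum of $\mathbb E[N]$ over normalized kernels and i.i.d. $U$-separable streams. The other parameters are suppressed because our bounds involve them only through $\lambda$. Note that $S$ is nondecreasing in $U$.

**Proposition 1.** *Every run on a $U$-separable sequence satisfies $\sum_t\tau_t\le2U^2$.*

*Proof.* An update with loss $\ell$ increases $\|f_t\|^2$ by $2\tau_t(1-\ell)+\tau_t^2\le2\tau_t$. Hence $P=\sum_t\tau_t$ satisfies $P\le\langle f_*,f_{T+1}\rangle\le U\sqrt{2P}$. □

We also use the following observation. Let $X$ be a sum of adapted indicators, and let $Y$ be the sum of their conditional means. For $x>0$,

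$$\text{if } Y\ge x\text{ whenever }X<x,\quad\text{then }\ \mathbb E[X]\ge x/2 . \tag{3}$$

Indeed, $\mathbb E[X]=\mathbb E[Y]\ge x\Pr(X<x)$, and also $\mathbb E[X]\ge x\Pr(X\ge x)$.

### 3.2 The Cascade Distribution

For intuition, consider one cluster in which distinct examples have inner product $a<1$. An update removes only a fraction $a$ of the loss of future examples, so SPA makes about $\ln B$ updates of geometrically decreasing size. Now add a much more frequent cluster that is negatively correlated with the first. Each update on the first cluster creates a small loss on the second, which SPA repairs with a whole series of updates. Chaining $J$ clusters multiplies these counts.

Formally, fix integers $J,M\ge1$ and $K\ge16$, and reals $0<4b\le a<1$. Put

$$H=\frac{3}{b\lambda(1-a)^K},\qquad R=KH,\qquad q_j=\frac{R^j}{M\sum_{i=1}^JR^i}. \tag{4}$$

Take orthonormal vectors $e_1,\dots,e_J,e'_1,\dots,e'_{J+1}$ and define a *chain*

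$$v_j=\sqrt{a-2b}\;e_j+\sqrt b\,(e'_j-e'_{j+1}),\qquad j=1,\dots,J .$$

We use $M$ mutually orthogonal copies of this chain. An example belongs to a given copy and has *type* $j$ with probability $q_j$. It then equals

$$z=v_j+\sqrt{1-a}\;e'',$$

where $e''$ is drawn uniformly from $D$ further orthonormal vectors. This is a unit vector, so it is realized by the linear kernel on a sphere, with $\mathbf x=yz$ and a uniformly random label $y$.

The sum of the vectors $e_j/\sqrt{a-2b}$ over all types and copies has inner product 1 with every example. The distribution is therefore $U$-separable whenever

$$MJ\le(a-2b)U^2 . \tag{5}$$

Some vector $e''$ repeats with probability at most $T^2/D$. Since $N\le T$ and $D$ is arbitrary, we may assume that none repeats when bounding the supremum $S$ from below. The SVs are then linearly independent.

Fix one copy and write $r_j=1-\langle f_t,v_j\rangle$, suppressing the round $t$.

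**Proposition 2.** *At all times $0<r_j\le2$, and an arriving example of type $j$ has loss $r_j$. If it is accepted, its step $\tau$ satisfies $\lambda r_j/2\le\tau\le r_j$. The update lowers $r_j$ by $a\tau$, raises $r_{j-1}$ and $r_{j+1}$ (where they exist) by $b\tau$, and changes no other $r_i$.*

*Proof.* We have $\langle v_j,v_j\rangle=a$ and $\langle v_j,v_{j+1}\rangle=-b$, and nonadjacent vectors are orthogonal. This gives the update rule. Since $e''$ is new, the loss is $[r_j]_+$. Initially $r_j=1$, and $\tau\le r_j$ keeps $r_j$ positive.

Let $x_j$ be the sum of the steps of type $j$ so far, with $x_0=x_{J+1}=0$. Then $r_j=1-ax_j+b(x_{j-1}+x_{j+1})$. Positivity at an index maximizing $x_j$ gives $\max_jx_j\le1/(a-2b)$. Hence $r_j\le1+2b/(a-2b)\le2$. The bounds on $\tau$ now follow from (1). □

## 4 A STACK DECOMPOSITION OF THE SUPPORT SET

In this section, we assign a depth and a weight to every SV of an arbitrary run. This bookkeeping is used only in the analysis.

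### 4.1 Notation and Preliminaries

For $s\le t$, define

$$P_{s,t}=\sum_{u=s}^{t-1}\tau_u,\qquad Q_{s,t}=\sum_{u=s}^{t-1}(u-s+1)^3\tau_u,\qquad V_{s,t}=\sum_{u=s}^{t-1}(u-s+1)^3\tau_uz_u .$$

The quantity $Q_{s,t}$ is nondecreasing in $t$ and nonincreasing in $s$. When it is positive, $V_{s,t}/Q_{s,t}$ is a convex combination of SVs. Fix $\varepsilon\in(0,1]$ and let $\varepsilon_d=\varepsilon2^{-d-2}$ for $d\ge1$.

### 4.2 Assigning Depths and Weights

We maintain a stack of *start times* $s_0<\dots<s_h$, where $s_i$ is at *level* $i$. Each start time $s$ has a weight $A_s$. Initially the stack contains only $s_0=1$, with $A_1=\lambda T^3$. It changes only when an SV is added.

---

**ALGORITHM 1:** Stack update in a round $t$ with $Z_t=1$

1. Call level 0 *broken* if $P_{s_0,t+1}\ge\lambda$.
2. Call level $k\in\{1,\dots,h\}$ *broken* if one of the following holds for some $i<k$:
   - **(G)** $Q_{s_i,t+1}>(1+\varepsilon_{k-i})\,Q_{s_i,s_k}$;
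   - **(A)** $\langle z_t,V_{s_i,t}\rangle>\varepsilon_{k-i}\,Q_{s_i,t}$.
3. Let $k$ be the least broken level, or $k=h+1$ if none is broken. The new SV has *depth* $k$.
4. Remove all levels $\ge k$ and place the start time $t+1$ at level $k$.
5. Set $A_{t+1}=Q_{s_{k-1},t+1}$ if $k\ge1$, and $A_{t+1}=\lambda T^3$ if $k=0$.

---

A start time never changes level. Whether $s$ is a start time, and its level and weight, are determined by $\mathcal F_{s-1}$.

**Proposition 3.** *Consider a run on a $U$-separable sequence.*

*(a) If $s$ is on the stack after round $t-1$, then $Q_{s,t}\le A_s$.*

*(b) Every SV has depth at most $(1+\varepsilon)U^2$.*

*Proof.* (a) At level 0 we have $Q_{s_0,t}\le T^3P_{s_0,t}\le\lambda T^3$. At a level $k\ge1$, condition (G) has failed for every SV since $s_k$. Therefore

$$Q_{s_k,t}\le Q_{s_{k-1},t}-Q_{s_{k-1},s_k}\le\varepsilon_1Q_{s_{k-1},s_k}\le A_{s_k}.$$

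(b) Suppose the SV of round $t$ has depth $k\ge1$. For $0\le i<k$, let $w_i=V_{s_i,t+1}/Q_{s_i,t+1}$. The denominator is positive because $\tau_t>0$. Thus $\|w_i\|\le1$ and $\langle f_*,w_i\rangle\ge1$.

Let $i<j<k$. No SV $z_u$ with $s_j\le u\le t$ broke level $j$. Using the failure of (A) in round $u$ and of (G) in round $t$, we get

$$\langle z_u,V_{s_i,t+1}\rangle\le\varepsilon_{j-i}Q_{s_i,u}+\big(Q_{s_i,t+1}-Q_{s_i,s_j}\big)\le2\varepsilon_{j-i}Q_{s_i,t+1}.$$

Since $w_j$ is a convex combination of these $z_u$, we have $\langle w_i,w_j\rangle\le2\varepsilon_{j-i}$. Consequently,

$$k^2\le U^2\Big\|\sum_{i<k}w_i\Big\|^2\le U^2k\Big(1+4\sum_{d\ge1}\varepsilon_d\Big)=(1+\varepsilon)U^2k .\qquad\square$$

## 5 THEORETICAL ANALYSIS

In this section, we first treat arbitrary sequences. We then prove the lower and upper bounds for i.i.d. streams.

**Theorem 5.1.** *On every $U$-separable sequence, $\mathbb E[N]\le U\sqrt{2B/\lambda}$. If $4\le U\le\sqrt B$, some fixed $U$-separable sequence has $\mathbb E[N]\ge U\sqrt B/256$.*

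*Proof.* Write $\rho_t=\rho(\ell_t(z_t))$. Since $\lambda\le\alpha$, inequality (1) gives $\tau(\ell)\ge\lambda\rho(\ell)/p$. Proposition 1 then yields $\mathbb E\sum_t\rho_t^2\le2pU^2/\lambda$. The upper bound follows from $\mathbb E[N]=\mathbb E\sum_t\rho_t$ and the Cauchy–Schwarz inequality.

For the lower bound, take orthonormal $e_0,\dots,e_T$ and let

$$c_t=\frac U2\Big(1+\frac tT\Big),\qquad z_t=\frac{e_0}{c_t}+\sqrt{1-c_t^{-2}}\;e_t .$$

The vector $Ue_0$ separates this sequence. Put $\Delta_t=c_t-\langle f_t,e_0\rangle$. By induction, $\Delta_t>0$, the loss in round $t$ is $\Delta_t/c_t$, and

$$\Delta_{t+1}\ge(1-4Z_t/U^2)\Delta_t+U/(2T).$$

Split the rounds into blocks of length $2k$, where $k=\lfloor UT/(2\sqrt B)\rfloor\ge UT/(4\sqrt B)$. If a block contains fewer than $U^2/64$ SVs, then $\Delta_t\ge kU/(4T)$ throughout its second half. Its acceptance probabilities then sum to at least $pk^2/(4T)\ge U^2/64$. By (3), each full block contributes at least $U^2/128$ SVs in expectation. There are at least $\sqrt B/(2U)$ full blocks. □

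*Remark.* This hard sequence drifts, so it creates new loss in every round. An i.i.d. stream cannot drift. In the cascade, the learner's own updates create the loss.

**Lemma 5.2.** *If (5) holds and $B\ge MR^J$, then $S(U,B)\ge M(K/4)^J$.*

*Proof.* Fix one copy of the chain. Let $n_j$ be its expected number of SVs of type $j$, and let $n_0=0$. By Proposition 2, a round adds such an SV with conditional probability $q_j\rho(r_j)$.

We first bound $n_1$. If fewer than $K$ SVs of type 1 are added, then $r_1\ge(1-a)^K$ throughout. Since $q_1\ge R^{1-J}/(2M)$, the conditional probabilities then sum to at least

$$Bq_1(1-a)^K\ge R(1-a)^K/2\ge K.$$

By (3), $n_1\ge K/2$.

Next fix $1\le j<J$ and follow the ratio $\theta=r_j/r_{j+1}$. Proposition 2 gives three facts.

- Immediately after an SV of type $j$, we have $\theta\le2/(b\lambda)$, and so $1+\theta\le3/(b\lambda)$.
- An SV of type $j+1$ changes $\theta$ to at most $(\theta+b)/(1-a)$. Since $b\le a$, it multiplies $1+\theta$ by at most $1/(1-a)$.
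- An SV whose type is not $j-1$, $j$, or $j+1$ does not increase $\theta$.

Call a round *early* if an SV of type $j$ has already been added and, since the latest one, there have been no SVs of type $j-1$ and fewer than $K$ of type $j+1$. This property is determined before the round begins. In an early round, the three facts give $r_j\le Hr_{j+1}$. Because $\rho(H\ell)\le H\rho(\ell)$ and $q_{j+1}=KHq_j$, it follows that

$$q_j\rho(r_j)\le q_{j+1}\rho(r_{j+1})/K .$$

Early rounds therefore add at most $n_{j+1}/K$ SVs of type $j$ in expectation.

Every other SV of type $j$ is the first of its type, or is separated from its predecessor by an SV of type $j-1$, or is separated from it by at least $K$ SVs of type $j+1$. Hence

$$n_j\le1+n_{j-1}+\frac{2n_{j+1}}K .$$

If $n_j\ge4$ and $n_j\ge4n_{j-1}$, this gives $n_{j+1}\ge(K/4)n_j$. Both conditions hold for $j=1$, and they propagate because $K\ge16$. Thus $n_J\ge(K/4)^J$. Summing over the $M$ copies completes the proof. □

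**Theorem 5.3.** *(a) If $0<\varepsilon\le1/2$ and $(1-\varepsilon)U^2\ge1$, then*

$$S(U,B)\ge\left(\frac{\ln B}{64\,U^2\ln(4/(\varepsilon\lambda))}\right)^{\lfloor(1-\varepsilon)U^2\rfloor}.$$

*(b) For every $\delta\in(0,1/2)$ there is a constant $C=C(\delta,\lambda)$ such that $C\ln B\le U^2\le B$ implies*

$$S(U,B)\ge UB^{1/2-\delta}/C .$$

*Proof.* (a) Let $L=2\ln(4/(\varepsilon\lambda))$, and take

$$a=1-\frac\varepsilon2,\quad b=\frac\varepsilon4,\quad M=1,\quad J=\lfloor(1-\varepsilon)U^2\rfloor,\quad K=\Big\lfloor\frac{\ln B}{LU^2}\Big\rfloor .$$

If $K<16$, the claimed bound is at most $1/2$. It then holds because SPA adds a first SV with probability $1-(1-p)^T>1/2$.

If $K\ge16$, then (5) holds and

$$R=\frac{12K}{\varepsilon\lambda}\Big(\frac2\varepsilon\Big)^K\le e^{LK}.$$

Thus $R^J\le B$. The claim follows from Lemma 5.2 and $K/4\ge\ln B/(8LU^2)$.

(b) Take $a=1/K$ and $b=1/(4K)$. Then $a-2b=1/(2K)$ and $R\le\bar R:=36K^2/\lambda$. Fix $K\ge16$, depending only on $\delta$ and $\lambda$, so that $K/4\ge\bar R^{(1-\delta)/2}$. For $\bar R\ln B\le U^2\le B$, set

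$$M=\Big\lfloor\frac{U^2}{\bar R\ln B}\Big\rfloor,\qquad J=\big\lfloor\log_{\bar R}(B/M)\big\rfloor .$$

Then $M\ge1$, $1\le J\le\ln B$, $2KMJ\le U^2$, and $MR^J\le B$. Lemma 5.2 gives

$$S(U,B)\ge M\Big(\frac{B}{M\bar R}\Big)^{(1-\delta)/2}\ge\sqrt{M/\bar R}\;B^{(1-\delta)/2}\ge\frac{UB^{(1-\delta)/2}}{\bar R\sqrt{2\ln B}} .$$

The inequality $\ln B\le B^\delta/\delta$ completes the proof. □

Next, we show that no distribution does much worse. The following lemma is the only step of the upper bound that uses the i.i.d. assumption. It says that SPA seldom accepts an example that points along its recent direction of motion. Such an example had a larger loss earlier, when it was just as likely to arrive.

**Lemma 5.4.** *Let the stream be i.i.d. Fix a round $s$, numbers $\xi,\sigma\in(0,1]$, and an $\mathcal F_{s-1}$-measurable $A>0$. Call a round $t\ge s$ aligned for a unit vector $z$ if*

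$$\ell_t(z)>0,\qquad P_{s,t}+\ell_t(z)\le\lambda,\qquad Q_{s,t}\le A,\qquad\langle z,V_{s,t}\rangle>\xi Q_{s,t}.$$

*Then*

$$\mathbb E\Big[\sum_{t=s}^TZ_t\,Q_{s,t}^\sigma\,\mathbb I(t\text{ is aligned for }z_t)\;\Big|\;\mathcal F_{s-1}\Big]\le\frac{72}{\sigma\xi}A^\sigma .$$

*Proof.* Condition on $\mathcal F_{s-1}$, renumber the rounds so that $s=1$, and drop the index $s$. The initial classifier is now arbitrary. Define

$$g(x)=\min\{x,2A\}^\sigma,\qquad \Gamma_u(z)=g\big(Q_u+u^3\tau(\ell_u(z))\big)-g(Q_u).$$

The function $g$ is concave and nondecreasing, and $\Gamma_u(z)$ is the increase in $g(Q_u)$ if $z$ is accepted in round $u$.

Fix a run and a unit vector $z$, and abbreviate $\ell_u=\ell_u(z)$ and $\Gamma_u=\Gamma_u(z)$. Let $t$ be aligned for $z$. For every $u\le t$ we have $\ell_u\le\ell_t+\|f_t-f_u\|\le\lambda$, so (2) applies to $\ell_u$.

Put $\omega_u=u^3-(u-1)^3\le3u^2$. Exchanging the order of summation shows that

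$$V_t=\sum_{u\le t}\omega_u(f_t-f_u).$$

Since $\ell_t>0$, we have $\langle z,f_t-f_u\rangle\le\ell_u-\ell_t$. Alignment therefore gives

$$t^3\ell_t\le\sum_{u\le t}\Big(\omega_u\ell_u-\frac{\xi Q_t}t\Big)\le\sum_{u\in I}\omega_u\ell_u,\qquad I=\Big\{u\le t:\ \omega_u\ell_u>\frac{\xi Q_t}t\Big\}. \tag{6}$$

For $u\in I$ we have $u^3\ell_u\ge\zeta Q_t$, where $\zeta=\xi u/(3t)\le1$. Concavity and $Q_u\le Q_t\le A$ give

$$\Gamma_u\ge g((1+\zeta)Q_t)-g(Q_t)=\big((1+\zeta)^\sigma-1\big)Q_t^\sigma\ge\frac{\sigma\xi u}{6t}Q_t^\sigma .$$

Combining this with (6) and $\rho(\ell_u)=\ell_u/\beta$ yields

$$\rho(\ell_t)Q_t^\sigma\le\frac{18}{\sigma\xi}\sum_{u\le t}\frac u{t^2}\,\rho(\ell_u)\Gamma_u .$$

Sum over the aligned rounds and use $\sum_{t\ge u}u/t^2\le2$. For every run and every $z$, we obtain

$$\sum_t\rho(\ell_t(z))\,Q_t^\sigma\,\mathbb I(t\text{ is aligned for }z)\le\frac{36}{\sigma\xi}\sum_u\rho(\ell_u(z))\Gamma_u(z). \tag{7}$$

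Now integrate (7) over $z$ with respect to the data distribution, and take the expectation over the run. Each $z_t$ has this distribution given $\mathcal F_{t-1}$. The left side therefore becomes the quantity in the lemma. The sum on the right becomes

$$\mathbb E\sum_u\big(g(Q_{u+1})-g(Q_u)\big)\le(2A)^\sigma\le2A^\sigma .\qquad\square$$

**Theorem 5.5.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1]$,*

$$S(U,B)\le\frac1\lambda\left(\frac C\varepsilon\Big(1+\frac{\ln B}{U^2}\Big)\right)^{\lfloor(1+\varepsilon)U^2\rfloor}.$$

*Proof.* Apply Algorithm 1 to the run. Let $m=\lfloor(1+\varepsilon)U^2\rfloor$ and $\sigma=U^2/(U^2+\ln B)$. Let $W_k$ be the expected sum of $A_s^\sigma$ over all start times ever placed at level $k$. By Proposition 3(b), only levels $k\le m$ occur.

The SVs of depth 0 close disjoint intervals, each with total step at least $\lambda$. Proposition 1 thus gives

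$$W_0\le(1+2U^2/\lambda)(\lambda T^3)^\sigma . \tag{8}$$

Consider an SV of depth $k\ge1$ added in round $t$, and let $s_0,s_1,\dots$ denote the stack before this round. For each $i<k$, level $i$ survives the round, so Proposition 3(a) gives

$$A_{t+1}\le Q_{s_i,t+1}\le A_{s_i}.$$

We charge the term $A_{t+1}^\sigma$ according to three cases.

*Case 1: no level is broken.* This is the first SV since $s_{k-1}$. Each start time at level $k-1$ is therefore charged at most once, and these terms contribute at most $W_{k-1}$.

*Case 2: (G) holds for level $k$ and some $i<k$.* Write $\xi=\varepsilon_{k-i}$. Since $1-(1+\xi)^{-\sigma}\ge\sigma\xi/2$,

$$A_{t+1}^\sigma\le\frac2{\sigma\xi}\big(Q_{s_i,t+1}^\sigma-Q_{s_i,s_k}^\sigma\big).$$

The intervals $[s_k,t]$ are lifetimes of distinct start times at level $k$, so they are disjoint. For a fixed $s_i$, the differences therefore sum to at most $A_{s_i}^\sigma$. For each $i$, these terms contribute at most $2W_i/(\sigma\varepsilon_{k-i})$.

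*Case 3: (A) holds and (G) fails for level $k$ and some $i<k$.* Then $A_{t+1}\le2Q_{s_i,t}$. Level 0 is not broken, so $P_{s_i,t}+\tau_t<\lambda$. By (1), this forces $\ell_t(z_t)=\tau_t$. Thus $t$ is aligned for $z_t$ with $s=s_i$, $A=A_{s_i}$, and $\xi=\varepsilon_{k-i}$. Apply Lemma 5.4 to each fixed $s$ on the $\mathcal F_{s-1}$-measurable event that $s$ is placed at level $i$, and sum over $s$. For each $i$, these terms contribute at most $144W_i/(\sigma\varepsilon_{k-i})$.

Together, the three cases give

$$W_k\le\sum_{i<k}\frac{147\,W_i}{\sigma\varepsilon_{k-i}}=\frac{588}{\sigma\varepsilon}\sum_{i<k}2^{k-i}W_i .$$

By induction, $\sum_{i\le k}2^{-i}W_i\le(1+588/(\sigma\varepsilon))^kW_0$. Hence

$$\sum_{k\le m}W_k\le\Big(\frac{1200}{\sigma\varepsilon}\Big)^mW_0 . \tag{9}$$

It remains to pass from weights to counts. The *gap* of round $t$ is $t-t'$, where $t'$ is the latest earlier round that added an SV, or 0 if there is none. We set aside two kinds of SVs.

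- An SV with $\tau_t<\lambda/B$ has loss below $\lambda/B$, and so was accepted with probability at most $1/T$. The expected number of these is at most 1.
- At most $(N+1)T/B^2$ rounds have gap at most $T/B^2$. The gap is known before the round, and the acceptance probability is at most $B/T$. These rounds add at most $(B+1)/B\le2$ SVs in expectation.

Every remaining SV has $A_{t+1}\ge\lambda T^3/B^7$. This is immediate at depth 0. At positive depth, it holds because $A_{t+1}$ is at least $\tau_t$ times the cube of the gap. By (8) and (9),

$$\mathbb E[N]\le3+\Big(1+\frac{2U^2}\lambda\Big)B^{7\sigma}\Big(\frac{1200}{\sigma\varepsilon}\Big)^m .$$

Finally, $m\ge1$ and $U^2\le2m$, so $B^{7\sigma}\le e^{14m}$ and $1+2U^2/\lambda\le5^m/\lambda$. Substituting $1/\sigma=1+\ln B/U^2$ proves the theorem. □

**Corollary 5.6.** *Fix $\lambda$ and let $B\to\infty$.*

*(a) If $U^2>1$ is fixed and not an integer, then $S(U,B)=\Theta((\ln B)^{\lfloor U^2\rfloor})$, with constants depending on $U$ and $\lambda$.*

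*(b) If $U\to\infty$ and $U^2=o(\ln B)$, then $\ln S(U,B)=(1+o(1))\,U^2\ln(\ln B/U^2)$.*

*(c) $S(U,B)=B^{o(1)}$ if and only if $U^2=o(\ln B)$. If $U^2=\Omega(\ln B)$, then $S(U,B)=B^{\Theta(1)}$.*

*(d) If $U^2/\ln B\to\infty$ and $U^2\le B$, then $S(U,B)=UB^{1/2-o(1)}$.*

*Proof.* For (a), choose $\varepsilon$ so small that $\lfloor(1-\varepsilon)U^2\rfloor=\lfloor(1+\varepsilon)U^2\rfloor$, and apply Theorems 5.3(a) and 5.5. For (b), take logarithms in the same two bounds with $\varepsilon$ fixed, and then let $\varepsilon\to0$.

For (c), if $U^2=o(\ln B)$, Theorem 5.5 gives $S=B^{o(1)}$. Suppose instead that $U^2\ge c\ln B$ along a subsequence. Decrease $c$ until the base in Theorem 5.3(a), with $\varepsilon=1/2$ and squared norm $c\ln B$, is at least 2. Monotonicity in $U$ then gives $2^{\lfloor(c/2)\ln B\rfloor}\le S\le B$ along that subsequence.

Part (d) follows from Theorems 5.1 and 5.3(b). □

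*Remark.* A steeper power in the sampling rule does not lower the exponent in (a). Replace $\rho(\ell)$ by $p\min\{1,\ell/\alpha\}^\nu$ with $\nu\ge1$, keeping the step function $\tau(\cdot)$. Theorem 5.5 still holds, because (6) passes from losses to acceptance probabilities by Jensen's inequality. Theorem 5.3(a) holds with $64\nu$ in place of 64, on taking $R=KH^\nu$ in (4).

*Remark.* A threshold, as in AVP [9], does remove the cascade. If SPA rejects every example with loss below $\lambda$, each step is at least $\lambda$, and Proposition 1 gives $N\le2U^2/\lambda$ on every $U$-separable sequence. The mistake bound of [10, Theorem 5.1] is unaffected. Its proof needs from the sampling rule only that $\rho_t=p$ on mistakes and that $Z_t/\rho_t$ has conditional mean at most 1.

## 6 CONCLUSIONS

We determined how far the support bound $B$ of single-kernel SPA can be improved on separable data, for fixed $\lambda$. On arbitrary sequences with $4\le U\le\sqrt B$, the worst case is $\Theta(U\sqrt B)$. On i.i.d. streams with a fixed margin it is polylogarithmic, with exponent $\lfloor U^2\rfloor$ when $U^2$ is not an integer. It becomes polynomial exactly when $U^2$ reaches the order of $\ln B$. This growth comes from accepting examples with very small losses, and a threshold removes it without weakening the mistake bound.

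For integer $U^2\ge2$, our bounds leave the exponent between $U^2-1$ and $U^2$. The worst case in a fixed dimension, or for a prescribed kernel such as the Gaussian, is not settled here.

## REFERENCES

[1] Amit Attia, Matan Schliserman, Uri Sherman, and Tomer Koren. 2025. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274.

[2] Giovanni Cavallanti, Nicolò Cesa-Bianchi, and Claudio Gentile. 2007. Tracking the best hyperplane with a simple budget Perceptron. *Mach. Learn.* 69, 143–167.

[3] Koby Crammer, Ofer Dekel, Joseph Keshet, Shai Shalev-Shwartz, and Yoram Singer. 2006. Online passive-aggressive algorithms. *J. Mach. Learn. Res.* 7, 551–585.

[4] Ofer Dekel, Shai Shalev-Shwartz, and Yoram Singer. 2008. The Forgetron: A kernel-based Perceptron on a budget. *SIAM J. Comput.* 37, 1342–1372.

[5] Daniel Haimovich, Dima Karamshuk, Fridolin Linder, Niek Tax, and Milan Vojnović. 2024. On the convergence of loss and uncertainty-based active learning algorithms. In *NeurIPS*.

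[6] G. H. Hardy, J. E. Littlewood, and G. Pólya. 1934. *Inequalities*. Cambridge University Press.

[7] Lionel Levine and Yuval Peres. 2009. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Anal.* 30, 1–27.

[8] Junfan Li and Shizhong Liao. 2024. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916.

[9] Yun Liao, Junfan Li, Shizhong Liao, Qinghua Hu, and Jianwu Dang. 2024. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. In *AAAI*. arXiv:2312.07032.

[10] Jing Lu, Doyen Sahoo, Peilin Zhao, and Steven C. H. Hoi. 2018. Sparse Passive-Aggressive learning for bounded online kernel methods. *ACM Trans. Intell. Syst. Technol.* 9, 4, Article 45.

[11] Albert B. J. Novikoff. 1962. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 615–622.

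[12] Matan Schliserman and Tomer Koren. 2026. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

[13] Ohad Shamir and Tong Zhang. 2013. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*.

[14] Stefan Steinerberger. 2021. A weighted randomized Kaczmarz method for solving linear systems. *Math. Comp.* 90, 2815–2826.

[15] Lijun Zhang, Jinfeng Yi, Rong Jin, Ming Lin, and Xiaofei He. 2013. Online kernel learning with a near optimal sparsity bound. In *ICML*, 621–629.
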